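# How Many Directions Does the Method of Simulated Quantiles Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate method of simulated quantiles (MMSQ) of Bernardi et al. (2017) summarises an $m$-dimensional sample by the quantiles of $K$ projections. We determine the best efficiency that such summaries allow for the location or the shape of a Gaussian scale mixture, under two moment conditions on the mixing law that all Elliptical Stable and Student distributions satisfy. Efficiency refers to the asymptotic variance averaged over $p$ standardised parameters. The directions may depend on the true scale matrix, and the sample size diverges before $m$ does. We prove a bound for every dimension and every choice of directions, quantile levels and weights. It is attained when $m\to\infty$ and $K/p\to\kappa>1$, using directions built from Hadamard matrices and Kerdock codes. For the shape, the limiting loss of efficiency is asymptotic to $(\pi^2/4-1)/\kappa$ as $\kappa\to\infty$, whenever the mixing law has no atoms. The constant is therefore the same for every Stable exponent $\alpha<2$, although the loss is zero at $\alpha=2$. For the location of an Elliptical Stable law with $\alpha<2$, the loss has the larger order $(\log\kappa)^{1/\alpha}/\kappa$. Finally, for non-Gaussian mixtures with a diagonal scale matrix, one direction per pair of coordinates is asymptotically strictly worse than the best design of the same asymptotic size.

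## 1 Introduction

Quantile matching is a convenient replacement for maximum likelihood when a density is hard to evaluate and moments may be infinite. Dominicy and Veredas (2013) developed its simulation-based form, and Dominicy et al. (2013) applied it to elliptical laws. Bernardi et al. (2017) obtained a general multivariate method by matching the projectional quantiles of Kong and Mizera (2012). They observe that further directions bring information but also computing cost. For the Elliptical Stable distribution (ESD) they settle on the canonical directions and one direction in each coordinate plane, chosen to maximise a quantile. This leaves open how much information $K$ directions can carry at best, and which directions carry it.

In one dimension only the quantile levels have to be chosen, a problem that goes back to Ogawa (1951). In higher dimension, $m(m+1)/2$ suitable projections identify an elliptical law (Fraiman et al., 2023), and Nolan (2013) estimates the ESD from that many. The closest statistical work is Chen and Cao (2007). They prove that in a Gaussian tomography model one projection per parameter is fully efficient, and they study other models by simulation. These results give no limit on what an arbitrary set of directions can achieve for heavy-tailed data.

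The closest mathematical work concerns autoencoders. Shevchenko et al. (2023) find the limiting optimal error in reconstructing a Gaussian vector from $\kappa m$ projections passed through one prescribed odd function. Their answer corresponds to the ratio in (4) below, for Gaussian location and a fixed $f$. Like them, we combine Hermite expansions with a trace inequality of the kind studied by Vybíral (2020) and Khare (2021). Zhu and Ren (2026) also compare rank and trace to bound sums of arbitrary ridge functions, in a different problem.

In this paper we allow a different function in each direction, a random scale, and quadratic as well as linear targets. The random scale is what creates the loss, since in the Gaussian case the best function loses nothing. We show that the optimisation over all designs reduces, in high dimension, to a variational problem for one function of one variable. We then find the behaviour of its value for large $\kappa$. In particular, for an ESD with any fixed $\alpha<2$, estimating the shape with efficiency $1-\varepsilon$ takes

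$$K\sim\Big(\frac{\pi^2}{8}-\frac12\Big)\frac{m^2}{\varepsilon}$$

directions, as $m\to\infty$ and then $\varepsilon\to0$. This number is both necessary and sufficient.

Section 2 defines the efficiency and gives its limit. Section 3 constructs the directions and compares them with pairwise designs. Section 4 derives the rates and specialises them to the ESD. Section 5 concludes, and Appendix A contains the proofs.

## 2 Estimation from projectional quantiles

### 2.1 Gaussian scale mixtures

We observe $n$ independent copies of $Y=\xi+\Gamma X$, where $X=\zeta^{1/2}Z$, $Z\sim\mathcal N(0,I_m)$, $m\ge3$, and the scale matrix $\Omega=\Gamma\Gamma'$ is nonsingular.

**Assumption 1.** The variable $\zeta>0$ is independent of $Z$, its law does not depend on $m$, and $\mathbb E\zeta^{-1}$ and $\mathbb E\log^2\zeta$ are finite.

This assumption is in force throughout. It holds for the ESD, where $\zeta$ is positive Stable of index $\alpha/2$ (constant if $\alpha=2$), and for Student laws, where $1/\zeta$ is Gamma. For every unit vector $u$, the projection $u'X$ has the same density $g$, which is even, positive, continuous and bounded by $g(0)$. We write $x_\tau$ for its $\tau$-quantile.

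Projecting $Y$ along $v$ amounts to projecting $X$ along $\Gamma'v$. Since the directions are free, we may put the true parameter at $\xi=0$, $\Gamma=I$. We treat two problems, indexed by $r$, each with a parameter $\vartheta$ near zero in a Euclidean space $\Theta$ of dimension $p$.

* **Location ($r=1$).** Here $Y=X+(\mathbb E\zeta^{-1})^{-1/2}\vartheta$, with $\Theta=\mathbb R^m$ and $p=m$. Put $w(t)=(t\,\mathbb E\zeta^{-1})^{-1/2}$ and $S=w(\zeta)Z$.
* **Shape ($r=2$).** Here $Y=(I+\sqrt2\,\vartheta)^{1/2}X$. The space $\Theta$ consists of the symmetric matrices of trace zero, with the Frobenius norm, and $p=m(m+1)/2-1$. Put $w(t)=1$ and $S=(ZZ'-I)/\sqrt2$.

In both cases $\mathbb Ew(\zeta)^2=1$, and $S$ is the score that would be available if $\zeta$ were observed. We write $u^{\otimes1}=u$ and $u^{\otimes2}=uu'$.

### 2.2 Efficiency with $K$ directions

**Definition 2.** Choose at most $K$ unit vectors and finitely many quantile levels for each. Let $q(\vartheta)$ and $\hat q$ be the resulting vectors of population and sample projectional quantiles. A *$K$-direction estimator* is a statistic $T(\hat q)\in\Theta$, where $T$ is differentiable at $q(0)$ and $T(q(\vartheta))=\vartheta+o(\|\vartheta\|)$.

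Under its usual regularity conditions, the MMSQ with exactly computed model quantiles has this form, for any quantile functions and weighting matrix. Using $R$ simulated samples multiplies its asymptotic covariance by $1+1/R$ (Bernardi et al., 2017). Estimators that also fit nuisance parameters are included, as one sees by holding those parameters at their true values.

**Proposition 3.** *(i) For a $K$-direction estimator at $\vartheta=0$, $\sqrt n\,T(\hat q)\to\mathcal N(0,V)$ in distribution. Here $V$ is the covariance of a centred vector $\psi=\sum_k\psi_k(u_k'X)$, where the $u_k$ are the directions and the $\psi_k:\mathbb R\to\Theta$ are bounded. Moreover,*

$$\mathbb E[\psi\langle S,\eta\rangle]=\eta\qquad\text{for all }\eta\in\Theta.\tag{1}$$

*(ii) The Fisher information of $Y$ on $\Theta$ is $\iota_m$ times the identity, with $1-2/m\le\iota_m\le1$.*

*Proof.* See Appendix A.

The Cramér–Rao bound is thus $\operatorname{tr}V\ge p/\iota_m$. We call $p/(\iota_m\operatorname{tr}V)$ the *efficiency* of the estimator. Its supremum over all $K$-direction estimators is denoted by $\mathrm{Eff}_r(m,K)$.

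### 2.3 Asymptotic theory

Let $H_j$ be the orthonormal Hermite polynomials. For $f\in L^2(g)$, the coefficients

$$a_j(t)=\mathbb E\big[f(\sqrt t\,Z_1)H_j(Z_1)\big]\tag{2}$$

exist for almost every value $t$ of $\zeta$. Put

$$L(f)=\mathbb E[w(\zeta)a_r(\zeta)],\qquad A(f)=\mathbb E\,a_r(\zeta)^2,\qquad B(f)=\sum_{i\ge1}\mathbb E\,a_{r+2i}(\zeta)^2.\tag{3}$$

These functionals are continuous on $L^2(g)$, because $L^2\le A$ and $A+B\le\mathbb Ef(X_1)^2$. They ignore constants, and depend only on the part of $f$ with the parity of $r$.

**Definition 4.** For $\kappa>0$, the *efficiency curve* is

$$\mathcal E_r(\kappa)=\sup_{f:\,L(f)\neq0}\frac{L(f)^2}{A(f)+B(f)/\kappa}.\tag{4}$$

Optimising over multiples of $f$ gives the equivalent formula

$$1-\mathcal E_r(\kappa)=\inf_f\Big\{\mathbb E\big(a_r(\zeta)-w(\zeta)\big)^2+B(f)/\kappa\Big\}.\tag{5}$$

The expression in braces is jointly convex in $(f,\kappa)$. Hence $\mathcal E_r$ is concave and continuous. It is also nondecreasing, with values in $(0,1]$. If $\zeta$ is constant, the choice $f(x)=H_r(x/\sqrt\zeta)$ shows that $\mathcal E_r\equiv1$.

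**Theorem 5.** *Under Assumption 1, for every $m$ and $K$, every $K$-direction estimator satisfies*

$$\frac{\operatorname{tr}V}{p}\ge\frac1{\mathcal E_r(K/p)}.$$

*The same holds if $\Theta$ is replaced by any $p$-dimensional subspace of $\mathbb R^m$ (for $r=1$) or of the symmetric matrices (for $r=2$).*

*Proof.* See Appendix A.

The next theorem shows that the bound is sharp for the full location and shape problems.

**Theorem 6.** *Under Assumption 1, if $m\to\infty$ and $K/p\to\kappa\in(1,\infty)$, then*

$$\mathrm{Eff}_r(m,K)\to\mathcal E_r(\kappa),\qquad r=1,2.$$

*For each $\varepsilon>0$, the limit is reached to within $\varepsilon$ with a set of levels that does not depend on $m$, and with directions that have a bounded number of nonzero standardised coordinates. There is also a sequence with $K/p\to1$ along which $\mathrm{Eff}_r(m,K)\to\mathcal E_r(1)$.*

*Proof.* See Appendix A.

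**Remark 7.** The last sentence of Theorem 5 covers estimators that know the zeros of $\Omega$, and hence the oracle limit of the Sparse-MMSQ. In that case $p$ is the number of free entries. We do not claim that the bound is attained for every sparsity pattern.

## 3 Constructing the directions

### 3.1 Blocks of sign vectors

For a set $J$ of $r$ indices, let $e_J=e_i$ if $J=\{i\}$, and $e_J=(e_ie_l'+e_le_i')/\sqrt2$ if $J=\{i,l\}$. For a sign vector $s_k$ and any index set $J$, write $s_{k,J}=\prod_{i\in J}s_{ki}$.

**Proposition 8.** *Let $D\ge16$ be a power of $4$, let $2\le h\le D$ and $M\ge1$ be integers, and put $N=MD^r/r$ and $b=h^{r/2}/(N\sqrt r)$. There are $s_1,\dots,s_N\in\{\pm1\}^h$ such that the unit vectors $u_k=s_k/\sqrt h$ have the following properties.*

*(i) For every $J\subset\{1,\dots,h\}$ with $|J|=r$, we have $e_J=b\sum_ks_{k,J}\,u_k^{\otimes r}$.*

*(ii) If $f\in L^2(g)$ has the parity of $r$ and $\psi_J=b\sum_ks_{k,J}f(u_k'X)$, then, for an absolute constant $C$,*

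$$\binom hr^{-1}\sum_{|J|=r}\mathbb E\psi_J^2\le A(f)+\Big(\frac{h^r}{rN}+\frac{C\log^2N}{h}\Big)B(f).\tag{6}$$

*Proof.* See Appendix A.

### 3.2 The estimator

The sample $\tau$-quantile along $u$ has influence function $\varphi_\tau(u'X)$, where

$$\varphi_\tau(x)=\frac{\tau-\mathbb 1\{x\le x_\tau\}}{g(x_\tau)}.$$

Every centred step function is a finite combination $f=\sum_\tau\beta_\tau\varphi_\tau$ almost everywhere. Take one that has the parity of $r$ and satisfies $L(f)=1$. Put $\hat Q(u)=\sum_\tau\beta_\tau\hat q_\tau(u)$ and

$$\hat\ell(u)=\hat Q(u)\quad(r=1),\qquad\qquad\hat\ell(u)=\frac{\hat Q(u)^2-2}{2\sqrt2}\quad(r=2).\tag{7}$$

The proof of Theorem 6 shows that $\hat\ell(u)$ estimates $\langle\vartheta,u^{\otimes r}\rangle$ with influence function $f(u'X)$.

Choose blocks of $h$ coordinates so that no set of $r$ indices lies in two blocks, and place the directions of Proposition 8 in each block. If $J$ lies in a block, estimate $\langle\vartheta,e_J\rangle$ by $b\sum_ks_{k,J}\hat\ell(u_k)$.

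The remaining coordinates are handled directly. For an uncovered location coordinate, or a diagonal entry, use $\hat\ell(e_i)$. For an uncovered pair $\{i,l\}$ use

$$\sqrt2\,\Big\{\hat\ell\Big(\frac{e_i+e_l}{\sqrt2}\Big)-\frac{\hat\ell(e_i)+\hat\ell(e_l)}2\Big\}.$$

These estimates form a vector or a symmetric matrix $\tilde\vartheta$. The estimator is the orthogonal projection of $\tilde\vartheta$ on $\Theta$.

**Remark 9.** For $r=2$, the statistic $\hat Q(u)$ is a combination of interquantile ranges, and $I+\sqrt2\,\tilde\vartheta$ is linear in the $\hat Q(u)^2$. Rescaling this matrix to trace $m$ agrees with the projection to first order. Hence neither the location nor the overall scale has to be known. In the original coordinates the directions are proportional to $(\Gamma')^{-1}u_k$. Like those of Bernardi et al. (2017) and Chen and Cao (2007), they depend on the scale matrix, and in practice they require a pilot estimate.

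### 3.3 Pairwise directions

Call a design *pairwise* if it consists of the canonical directions and one direction in each coordinate plane. The ESD design of Bernardi et al. (2017, Section 4.3) is of this type. A pairwise design has $K/p\to1$, so its benchmark is $\mathcal E_2(1)$.

**Proposition 10.** *If $\Omega$ is diagonal, every shape estimator based on a pairwise design has asymptotic variance at least $1/\mathcal E_2(4/7)$ in each off-diagonal coordinate $e_J$. Its efficiency is therefore at most $\mathcal E_2(4/7)+o(1)$ as $m\to\infty$.*

*Proof.* See Appendix A.

By Theorem 11(i) below, $\mathcal E_2(4/7)<\mathcal E_2(1)$ for every non-Gaussian mixture. No choice of levels, weights or angles within the coordinate planes closes this gap.

## 4 The cost of a random scale

### 4.1 Shape

Put $c_*=\pi^2/4-1\approx1.467$.

**Theorem 11.** *Under Assumption 1 the following hold.*

*(i) $\mathcal E_2(\kappa)\ge\kappa/(\kappa+c_*)$ for all $\kappa>0$. If $\zeta$ is not constant, then $\mathcal E_2$ is strictly increasing and $\mathcal E_2(\kappa)<1$ for all $\kappa$.*

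*(ii) If the law of $\zeta$ has no atoms, then $\kappa(1-\mathcal E_2(\kappa))$ increases to $c_*$ as $\kappa\to\infty$.*

*(iii) If the law of $\zeta$ has no atoms, and $m\to\infty$ with $K/m^2\to\infty$ and $K=o(m^3/\log^2m)$, then*

$$1-\mathrm{Eff}_2(m,K)\sim\Big(\frac{\pi^2}4-1\Big)\frac pK.$$

*Proof.* See Appendix A.

The constant comes from the logarithm. The score $S$ does not involve $\zeta$, and $\log|u'X|$ separates $\zeta$ from $Z$ additively. The proof shows that any nearly efficient function must reproduce the low-order even Hermite coefficients of the logarithm, apart from the constant term.

We do not give a rate of convergence in (ii). The next bound is explicit at every $\kappa$.

**Proposition 12.** *Suppose that $\log\zeta$ has an absolutely continuous density with finite Fisher information $\mathcal I$ for location. Then, for every $\kappa>0$,*

$$\frac1{3\kappa+\mathcal I}\le\frac1{\mathcal E_2(\kappa)}-1\le\frac{c_*}\kappa.$$

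*Proof.* See Appendix A.

For the Student law with $\nu$ degrees of freedom, $\mathcal I=\nu/2$. The case $\nu=1$ is the ESD with $\alpha=1$.

### 4.2 Location

For the location, the role of the logarithm is taken by $1/x$. This function is not square integrable, and the loss depends on how often $\zeta$ is small.

**Theorem 13.** *In addition to Assumption 1, suppose that $\zeta$ has a density $g_\zeta$ with $-\log g_\zeta(t)\asymp t^{-\gamma}$ as $t\downarrow0$, for some $\gamma>0$. Then, as $\kappa\to\infty$,*

$$1-\mathcal E_1(\kappa)\asymp\frac{(\log\kappa)^{(1+\gamma)/(2\gamma)}}{\kappa},$$

*with constants that depend on the law of $\zeta$.*

*Proof.* See Appendix A.

### 4.3 The Elliptical Stable distribution

The positive Stable density of index $\alpha/2<1$ satisfies the hypothesis of Theorem 13 with $\gamma=\alpha/(2-\alpha)$ (Zolotarev, 1986, Section 2.5). Then $(1+\gamma)/(2\gamma)=1/\alpha$, and Theorems 6, 11 and 13 give the following.

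**Corollary 14.** *For the ESD with fixed $\alpha\in(0,2)$, let $\kappa_r(\varepsilon)$ be the infimum of those $\kappa>1$ for which $\lim_m\mathrm{Eff}_r(m,\lceil\kappa p\rceil)\ge1-\varepsilon$. As $\varepsilon\to0$,*

$$\kappa_2(\varepsilon)\sim\frac{\pi^2/4-1}{\varepsilon},\qquad\qquad\kappa_1(\varepsilon)\asymp\frac{\{\log(1/\varepsilon)\}^{1/\alpha}}{\varepsilon}.$$

*For $\alpha=2$, both quantities equal $1$ for every $\varepsilon>0$.*

## 5 Conclusion

For high-dimensional Gaussian scale mixtures, the best efficiency of projectional quantile estimators is determined by the mixing law and the number $\kappa>1$ of directions per parameter. For the shape and an atomless mixing law, the leading term of the loss for large $\kappa$ does not depend on the mixing law. Our budget counts directions and leaves the number of levels free. We have not determined the optimal design for a fixed total number of quantiles, or the sharp curve for general sparsity patterns.

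## Appendix A: Proofs of the main results

We use the standard identities, valid for unit vectors $u$ and $v$,

$$\mathbb E[H_j(u'Z)H_l(v'Z)]=\delta_{jl}(u'v)^j,\qquad\mathbb E[H_j(u'Z)S\mid\zeta]=\delta_{jr}\,w(\zeta)\,u^{\otimes r}.\tag{8}$$

The second gives

$$\mathbb E[f(u'X)S]=L(f)\,u^{\otimes r}.\tag{9}$$

We also need a relation between the coefficients (2) at different scales. If $\mathbb Ef(\sqrt tZ_1)^2<\infty$ and $0<\rho\le1$, then

$$a_r(\rho t)=\rho^{r/2}\sum_{i\ge0}c_{r,i}\,a_{r+2i}(t)(\rho-1)^i,\qquad c_{r,i}=\frac{\sqrt{(r+2i)!/r!}}{2^i\,i!}.\tag{10}$$

For $f(x)=H_j(x/\sqrt t)$, this follows by comparing the coefficients of $s^j$ in

$$\mathbb E\big[e^{s\sqrt\rho Z_1-s^2/2}H_r(Z_1)\big]=e^{(\rho-1)s^2/2}\,\frac{(s\sqrt\rho)^r}{\sqrt{r!}}.$$

It extends to general $f$ by $L^2$ continuity, since $\mathcal N(0,\rho t)$ has a bounded density with respect to $\mathcal N(0,t)$. By Stirling's formula, $c_{r,i}^2\asymp(i+1)^{r-1/2}$.

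**Proof of Proposition 3.** Differentiating the Gaussian density conditionally on $\zeta$ shows that, for a Borel set $F$, the derivative of $\mathbb P_\vartheta(Y\in F)$ at $0$ in the direction $\eta$ is $\mathbb E[\mathbb 1_F(X)\langle S,\eta\rangle]$. The interchange with the expectation over $\zeta$ is justified by $\mathbb Ew(\zeta)<\infty$.

(i) Since $g$ is positive and continuous, each sample quantile has a Bahadur representation with influence function $\varphi_\tau(u'X)$ (Ghosh, 1971). No moments are needed. The delta method gives the normal limit, with $\psi$ equal to the derivative of $T$ applied to these functions.

Differentiating $\mathbb P_\vartheta(u'Y\le q_\tau(u;\vartheta))=\tau$ gives

$$\partial_\eta q_\tau(u;0)=\mathbb E[\varphi_\tau(u'X)\langle S,\eta\rangle].\tag{11}$$

Now (1) is the chain rule applied to $T(q(\vartheta))=\vartheta+o(\|\vartheta\|)$.

(ii) The score of $Y$ is $\mathbb E[S\mid X]$. Its covariance on $\Theta$ commutes with the orthogonal group, which acts irreducibly on $\Theta$, so it is a scalar $\iota_m$. Since $\mathbb E\langle S,\eta\rangle^2=\|\eta\|^2$, we have $\iota_m\le1$.

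For $r=1$, the Cauchy–Schwarz inequality gives

$$m\iota_m\ge\frac{\big(\mathbb E\langle S,X/\|X\|^2\rangle\big)^2}{\mathbb E\|X\|^{-2}}=m-2.$$

For $r=2$, condition further on $U=X/\|X\|$, as in Tyler (1987). Then $\mathbb E[\langle S,\eta\rangle\mid U]=mU'\eta U/\sqrt2$, which has variance $m\|\eta\|^2/(m+2)$. Hence $\iota_m\ge m/(m+2)\ge1-2/m$. ∎

**Proof of Theorem 5.** Proposition 3(i) and its proof apply to any subspace $\Theta$. With $\psi$ as in that proposition, define

$$b_{kj}(t)=\mathbb E[\psi_k(\sqrt tZ_1)H_j(Z_1)]\in\Theta,\qquad f(x)=\frac1p\sum_k\langle\psi_k(x),u_k^{\otimes r}\rangle.$$

The coefficients of this single scalar function are $a_j=p^{-1}\sum_k\langle b_{kj},u_k^{\otimes r}\rangle$. Summing (1) over an orthonormal basis of $\Theta$ gives $\mathbb E\langle\psi,S\rangle=p$. By (9), this says that $L(f)=1$.

By (8),

$$\mathbb E[\|\psi\|^2\mid\zeta=t]=\sum_{j\ge0}\Big\|\sum_kb_{kj}(t)\otimes u_k^{\otimes j}\Big\|^2.\tag{12}$$

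For $j=r+2i$, rearrange the entries of the tensor in (12) into the square matrix of order $m^{r+i}$

$$\mathbf M_i=\sum_k\big(b_{kj}(t)\otimes u_k^{\otimes i}\big)\big(u_k^{\otimes(r+i)}\big)',$$

where each factor is read as a vector. This leaves the norm unchanged. Since $\|u_k\|=1$, we have $\operatorname{tr}\mathbf M_i=p\,a_j(t)$.

Each $\mathbf M_i$ has rank at most $K$. The range of $\mathbf M_0$ lies in $\Theta$, so its rank is at most $p$. Every square matrix satisfies $(\operatorname{tr}\mathbf M)^2\le\operatorname{rank}(\mathbf M)\|\mathbf M\|_F^2$. Therefore

$$\|\mathbf M_0\|_F^2\ge p\,a_r(t)^2,\qquad\|\mathbf M_i\|_F^2\ge\frac{p^2}K\,a_{r+2i}(t)^2\quad(i\ge1).$$

Discard the other terms of (12) and integrate over $\zeta$. This gives

$$\frac{\operatorname{tr}V}p\ge A(f)+\frac pK\,B(f)\ge\frac1{\mathcal E_r(K/p)}.\qquad∎$$

**Proof of Proposition 8.** For $r=1$, start with the $N_0=D$ rows of a Hadamard matrix of order $D$. For $r=2$, we use the following consequence of the Kerdock construction (Kerdock, 1972; Calderbank et al., 1997). There are $D/2$ Hadamard matrices of order $D$ such that rows of different matrices have inner product $\pm\sqrt D$. Start with their $N_0=D^2/2$ rows.

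We claim that

$$\sum_ks_{k,J}=0\quad\text{whenever }|J|\text{ is even and }2\le|J|\le2r.\tag{13}$$

For $|J|=2$ this is orthogonality of columns. For $r=2$ we also have

$$\sum_{i_1,\dots,i_4}\Big(\sum_ks_{ki_1}\cdots s_{ki_4}\Big)^2=\sum_{k,l}(s_k's_l)^4=N_0\{D^4+(N_0-D)D^2\}=N_0^2(3D^2-2D).$$

The $3D^2-2D$ quadruples whose indices pair off contribute $N_0^2$ each. All other terms must vanish, which proves (13).

Take $M$ copies of the array, and multiply the columns of each copy by independent random signs. Stack the copies and keep a uniformly random set of $h$ columns. Property (13) is preserved.

For two distinct rows of one copy, $u_k'u_l$ is the mean of $h$ draws without replacement from a population of signs whose mean is at most $D^{-1/2}$ in absolute value. For rows of different copies, it is the mean of $h$ independent fair signs. In both cases the inequality of Hoeffding (1963) gives

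$$\mathbb P\big(|u_k'u_l|>D^{-1/2}+x\big)\le2e^{-hx^2/2}.$$

Take $x=2\sqrt{\log N/h}$. A union bound over the $N(N-1)/2$ pairs yields a realisation with

$$|u_k'u_l|\le\mu:=3\sqrt{\log N/h}\qquad(k\ne l).$$

Part (i) follows from (13) by comparing entries. For (ii), put $P=\binom hr$ and $G_{kl}=\sum_{|J|=r}s_{k,J}s_{l,J}$. By (13), the $P$ vectors $(s_{k,J})_k$ are orthogonal, and each has squared norm $N$. Hence

$$G_{kk}=P,\qquad\sum_{k,l}G_{kl}^2=N^2P,\qquad\sum_{k,l}|G_{kl}|\le N^2\sqrt P.$$

By (8),

$$\sum_J\mathbb E\psi_J^2=\sum_{j\equiv r\ (\mathrm{mod}\ 2)}\omega_j\,\mathbb Ea_j(\zeta)^2,\qquad\omega_j=\sum_J\Big\|b\sum_ks_{k,J}u_k^{\otimes j}\Big\|^2=b^2\sum_{k,l}G_{kl}(u_k'u_l)^j.$$

For $r=2$, (13) gives $\omega_0=0$. By (i), $\omega_r=P$. For $j\ge r+2$, separate the terms with $k=l$ and use $P\ge h^r/4$:

$$\frac{\omega_j}P\le b^2N+\frac{b^2N^2\mu^{r+2}}{\sqrt P}\le\frac{h^r}{rN}+\frac{C\log^2N}h.\qquad∎$$

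**Proof of Theorem 6.** Theorem 5, Proposition 3(ii) and the continuity of $\mathcal E_r$ give $\limsup\mathrm{Eff}_r(m,K)\le\mathcal E_r(\kappa)$. For the reverse inequality we use the estimator of Section 3.2.

We first check (7). We have $\varphi_\tau(-x)=-\varphi_{1-\tau}(x)$ almost everywhere, so the parity of $f$ means that $\beta_{1-\tau}=(-1)^{r+1}\beta_\tau$.

For $r=1$, $q_\tau(u;\vartheta)=x_\tau+(\mathbb E\zeta^{-1})^{-1/2}u'\vartheta$. By (9) and (11), $L(\varphi_\tau)=(\mathbb E\zeta^{-1})^{-1/2}$. Since $L(f)=1$ and $\sum\beta_\tau x_\tau=0$, the population value of $\hat Q(u)$ is $u'\vartheta$.

For $r=2$, $q_\tau(u;\vartheta)=x_\tau(1+\sqrt2\,u'\vartheta u)^{1/2}$, so $L(\varphi_\tau)=x_\tau/\sqrt2$. The population value of $\hat Q(u)$ is then $\sqrt2(1+\sqrt2\,u'\vartheta u)^{1/2}$.

In both cases $\hat\ell(u)$ has population value $\langle\vartheta,u^{\otimes r}\rangle$, and its influence function at $0$ is $f(u'X)$. By Proposition 8(i), the estimator satisfies Definition 2. A coordinate of $\tilde\vartheta$ covered by a block has influence function $\psi_J$. Every other coordinate has asymptotic variance at most $8\,\mathbb Ef(X_1)^2$. The final projection cannot increase the total variance.

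Now fix $\kappa'\in(1,\kappa)$ and $\varepsilon>0$. Step functions are dense in $L^2(g)$, so we can choose $f$ as in Section 3.2 with

$$A(f)+B(f)/\kappa'\le1/\mathcal E_r(\kappa')+\varepsilon.$$

In Proposition 8 take $M=1$ and $h=\lfloor D(\kappa')^{-1/r}\rfloor$. Then $h^r/(rN)\le1/\kappa'$. As $D\to\infty$, we have $N/\binom hr\to\kappa'$ and $\log^2N/h\to0$. Fix $D$ so large that $N/\binom hr<\kappa$ and the right side of (6) is at most $1/\mathcal E_r(\kappa')+2\varepsilon$.

With $h$ fixed, let $m\to\infty$. For $r=1$, use $\lfloor m/h\rfloor$ disjoint blocks. For $r=2$, the theorem of Erdős and Hanani (1963) gives blocks of size $h$ that cover no pair twice and cover all but $o(m^2)$ pairs.

In either case there are at most $\binom mr/\binom hr$ blocks and $o(p)$ remaining coordinates. The number of directions is at most $p\{N/\binom hr+o(1)\}$, which is less than $K$ for large $m$. Moreover,

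$$\limsup_m\frac{\operatorname{tr}V}p\le\frac1{\mathcal E_r(\kappa')}+2\varepsilon.$$

Neither $f$ nor $h$ depends on $m$. Letting $\varepsilon\downarrow0$ and $\kappa'\uparrow\kappa$ proves the first two claims. The last follows by letting $\kappa$ decrease to $1$ sufficiently slowly with $m$, since $\mathcal E_r$ is continuous. ∎

**Proof of Proposition 10.** Standardising by a diagonal $\Gamma$ maps pairwise designs to pairwise designs. Fix $J=\{i,l\}$, and let $u_0=e_i\cos\phi+e_l\sin\phi$ be the direction assigned to this plane. No other direction has both coordinates $i$ and $l$ nonzero.

Write $\langle\psi,e_J\rangle=\sum_kf_k(u_k'X)$, and let $a_{kj}$ be the coefficients of $f_k$. By (1) with $\eta=e_J$ and (9), the function $f=\sqrt2\cos\phi\sin\phi\,f_0$ satisfies $L(f)=1$.

As in (12), the variance of this coordinate is $\sum_j\mathbb E\|\sum_ka_{kj}(\zeta)u_k^{\otimes j}\|^2$. Keep only the tensor entries whose set of indices is exactly $J$. Only $u_0$ contributes to them, so for $j\ge2$ the $j$-th term is at least

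$$(1-\cos^{2j}\phi-\sin^{2j}\phi)\,\mathbb Ea_{0j}(\zeta)^2.$$

Put $y=\cos^2\phi\sin^2\phi\le1/4$. The factor in parentheses equals $2y$ for $j=2$. For $j\ge4$ it is at least $4y-2y^2\ge\frac74\cdot2y$. The variance is therefore at least $A(f)+\frac74B(f)\ge1/\mathcal E_2(4/7)$. The statement on efficiency follows from $\binom m2/p\to1$ and $\iota_m\to1$. ∎

**Proof of Theorem 11.** Let $f_*(x)=\sqrt2\log|x|$, which is in $L^2(g)$ by Assumption 1. Its coefficients $a_j(t)$ with $j\ge1$ do not depend on $t$. The classical values $\mathbb E[(Z_1^2-1)\log|Z_1|]=1$ and $\operatorname{Var}\log|Z_1|=\pi^2/8$ give

$$a_2\equiv1,\qquad L(f_*)=A(f_*)=1,\qquad B(f_*)=c_*.$$

This proves the inequality in (i). By (10) and $1/\rho=\sum_i(-1)^i(\rho-1)^i$, the coefficients of $f_*$ are $a_{2+2i}=(-1)^i/c_{2,i}$. Hence

$$\sum_{i\ge1}c_{2,i}^{-2}=c_*.\tag{14}$$

Next consider any sequence $f_n\in L^2(g)$ whose coefficients satisfy $\sum_n\mathbb E(a_2^{(n)}(\zeta)-1)^2<\infty$. There is a set $\mathcal T$ with $\mathbb P(\zeta\in\mathcal T)=1$ such that, for $t\in\mathcal T$, every $\mathbb Ef_n(\sqrt tZ_1)^2$ is finite and $a_2^{(n)}(t)\to1$. Put

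$$\mathcal B(t)=\liminf_n\sum_{i\ge1}a^{(n)}_{2+2i}(t)^2.$$

By Fatou's lemma, $\mathbb E\mathcal B(\zeta)\le\liminf_nB(f_n)$.

Fix $t\in\mathcal T$ with $\mathcal B(t)<\infty$. Take a subsequence that attains the lower limit, and a further one along which each $a^{(n)}_{2+2i}(t)$ converges, say to $z_i$. Then $z_0=1$ and $\sum_{i\ge1}z_i^2\le\mathcal B(t)$. Along this subsequence the coefficients are uniformly bounded, and $c_{2,i}$ grows polynomially. We may therefore pass to the limit in (10):

$$\sum_{i\ge0}c_{2,i}\,z_i(\rho-1)^i=\frac1\rho\qquad\text{whenever }0<\rho\le1\text{ and }\rho t\in\mathcal T.\tag{15}$$

(i) Suppose that $\mathcal E_2(\kappa)=1$ for some $\kappa$. By (5) there is a sequence as above with $B(f_n)\to0$, so $\mathcal B(\zeta)=0$ almost surely. For almost every $t$, (15) then reads $1=1/\rho$, so $\mathcal T$ has no point below $t$. This forces $\zeta$ to be constant.

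Thus for nonconstant $\zeta$ the curve is concave, nondecreasing, smaller than $1$, and tends to $1$. Such a function is strictly increasing.

(ii) By (5),

$$\kappa(1-\mathcal E_2(\kappa))=\inf_f\big\{\kappa\,\mathbb E(a_2(\zeta)-1)^2+B(f)\big\}.$$

This is nondecreasing in $\kappa$, and $f_*$ shows that its limit $c_\infty$ is at most $c_*$. Choose $f_n$ within $1/n$ of the infimum at $\kappa=2^n$. Then the summability condition above holds, and $\liminf_nB(f_n)\le c_\infty$.

Since $\zeta$ has no atoms, for almost every $t$ the set $\mathcal T\cap(0,t)$ has positive probability. It is then uncountable, and has an accumulation point in $(0,t)$. Both sides of (15) are holomorphic in $|\rho-1|<1$, so they agree on that disc. Hence $z_i=(-1)^i/c_{2,i}$. By (14), $\mathcal B(\zeta)\ge c_*$ almost surely, and so $c_\infty\ge c_*$.

(iii) Theorem 5 and part (ii) give $\operatorname{tr}V/p\ge1+(c_*+o(1))p/K$, uniformly over estimators.

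For the opposite bound, use a single block with $h=m$. Let $D$ be the least power of $4$ that is at least $m$, and let $M=\lfloor2(K-m)/D^2\rfloor$. Together with the canonical directions this makes $N+m\le K$ directions. Since $D^2<16m^2=o(K)$, we have $N\sim K$.

Choose the step function $f$ within $1/m$ of $f_*-\mathbb Ef_*(X_1)$ in $L^2(g)$. The $m$ diagonal entries contribute $O(m)$ to $\operatorname{tr}V$, so (6) yields

$$\frac{\operatorname{tr}V}p\le1+c_*\frac{m^2}{2N}+O\Big(\frac{\log^2m}m\Big).$$

Both the last term and $1-\iota_m$ are $o(p/K)$, which proves (iii). ∎

**Proof of Proposition 12.** The upper bound is Theorem 11(i). For the lower bound, it suffices by density to consider bounded $f$ with $L(f)=1$. Then $a_2$ is smooth and bounded, and $\operatorname{Var}a_2(\zeta)=A(f)-1$.

Differentiating (10) at $\rho=1$ gives $t\,a_2'(t)=a_2(t)+\sqrt3\,a_4(t)$, which is bounded. Integration by parts in $\log t$ and the Cauchy–Schwarz inequality give $|\mathbb E[\zeta a_2'(\zeta)]|\le\sqrt{\mathcal I(A(f)-1)}$. Hence

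$$1=\mathbb Ea_2(\zeta)\le\sqrt{\mathcal I(A(f)-1)}+\sqrt{3B(f)}\le\sqrt{\mathcal I+3\kappa}\,\sqrt{A(f)-1+B(f)/\kappa}.$$

Taking the infimum over $f$ completes the proof. ∎

**Proof of Theorem 13.** Put $\lambda=\log\kappa$ and $\sigma=(1+\gamma)/(2\gamma)$. Constants may depend on the law of $\zeta$, and $\kappa$ is large. By (5), after rescaling $f$, we must show that $\inf_f\Lambda(f)\asymp\lambda^\sigma$, where the infimum is over odd $f$ and

$$\Lambda(f)=\kappa\,\mathbb E\big(a_1(\zeta)-\zeta^{-1/2}\big)^2+B(f).$$

*Upper bound.* For $W>0$ take

$$f(x)=\int_0^W\sin(sx)\,ds=\frac{1-\cos Wx}x.$$

Gaussian integration by parts gives $a_1(t)=t^{-1/2}(1-e^{-tW^2/2})$. Also $B(f)\le g(0)\int f^2=\pi g(0)W$.

Let $t_0=c\lambda^{-1/\gamma}$. By the hypothesis on $g_\zeta$, a small enough constant $c>0$ makes $\mathbb E[\zeta^{-1}\mathbb 1\{\zeta\le t_0\}]\le1/\kappa$. With $W^2=\lambda/t_0$ we obtain

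$$\kappa\,\mathbb E\big[\zeta^{-1}e^{-\zeta W^2}\big]\le1+\mathbb E\zeta^{-1}.$$

Since $W\asymp\lambda^\sigma$, this gives $\Lambda(f)\le C\lambda^\sigma$.

*Lower bound.* We may assume that $\Lambda=\Lambda(f)\le\lambda^\sigma$. Since $f$ is odd, $\mathbb Ef(X_1)^2=A(f)+B(f)\le C(1+\Lambda)$. Fix $t_1>0$ with $\mathbb P(\zeta\ge t_1)>0$. Then $g(x)\ge C^{-1}e^{-x^2/(2t_1)}$, so for all $t\le t_1$

$$\sum_ja_j(t)^2=\mathbb Ef(\sqrt tZ_1)^2\le Ct^{-1/2}(1+\Lambda).\tag{16}$$

Take $t=C_0\lambda^{-1/\gamma}$, with $C_0$ so large that $g_\zeta\ge\kappa^{-1/2}$ on $[t/2,t]$. Define

$$d_i=\sqrt t\,c_{1,i}\,a_{1+2i}(t)-(-1)^i,\qquad\Delta(y)=\sum_{i\ge0}d_iy^i.$$

By (16), $|d_i|\le C\lambda^{\sigma/2}(i+1)^{1/4}$. So $\Delta$ is holomorphic in the unit disc, and $|\Delta|$ and $|\Delta'|$ are at most $C\lambda^{\sigma/2}$ on $|y|\le3/4$.

By (10), $\Delta(\rho-1)=\sqrt{t/\rho}\,\{a_1(\rho t)-(\rho t)^{-1/2}\}$ for $0<\rho\le1$. Therefore

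$$\int_{-1/2}^0\Delta(y)^2dy\le2\int_{t/2}^t\big(a_1(s)-s^{-1/2}\big)^2ds\le2\kappa^{-1/2}\lambda^\sigma.$$

A function on $[-1/2,0]$ whose size and slope are bounded by $F$ satisfies $\sup|\Delta|^3\le16F\int\Delta^2$. Hence $|\Delta|\le\kappa^{-1/7}$ on that segment.

Apply the two-constants theorem in the slit disc $\{|y|<3/4\}\setminus[-1/2,0]$. On the circle $|y|=5/8$, the harmonic measure of the slit is bounded below by a positive absolute constant. So $|\Delta|\le\kappa^{-\delta}$ on that circle, for an absolute $\delta>0$. Cauchy's estimates now give

$$|d_i|\le(8/5)^i\kappa^{-\delta}\le\tfrac12\qquad(0\le i\le\delta\lambda).$$

Consequently

$$\sum_ja_j(t)^2\ge\frac1{4t}\sum_{i\le\delta\lambda}c_{1,i}^{-2}\ge\frac{\sqrt\lambda}{Ct}.$$

Comparison with (16) yields $1+\Lambda\ge C^{-1}\sqrt{\lambda/t}$, and $\sqrt{\lambda/t}\asymp\lambda^\sigma$. ∎
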